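\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\usepackage{microtype}
\usepackage{hyperref}

\newcommand\R{\mathbb R}
\newcommand\OG{\mathbf{OG}}
\newcommand\Int{\mathbf{Int}}
\newcommand\DCPO{\mathbf{DCPO}}

\title{Kuhn's theorem with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	Hedges' compact closed category of computable open games lets players observe one another cyclically, so that their strategies settle the order of moves through a least fixpoint.
	We ask how little the players can observe if every payoff function is to have a pure equilibrium that is deadlock-free, meaning that play terminates even when one player changes her move.
	Throughout, $n$ players each make one move from a flat domain with $s$ total elements.
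	A game tree needs perfect information for this, and hence $1 + s + \dots + s^{n-1}$ information sets.
	We show that feedback can save an exponential factor: for binary moves and $n$ divisible by 3, fewer than $2 \cdot 7^{n/3}$ information sets suffice.

	We then bound the possible saving.
	For arbitrary continuous observation functions at least $(s / (384 \log_2 2n))^{n-1}$ information sets are needed, and if $s \geq 2n$ there must be a perfect-information tree that omits at most $2n - 2$ moves at each node.
	If each player sees each other move either completely or not at all, feedback saves nothing: the observation graph must contain a spanning transitive tournament.
	For win-lose games with exactly one loser, an arbitrary spanning tournament is necessary and sufficient.
\end{abstract}

\section{Introduction}

Backward induction, which is usually traced to Zermelo \cite{zermelo} and was given its general form by Kuhn \cite{kuhn}, finds a pure Nash equilibrium without assuming anything about the payoffs.
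In exchange it assumes a great deal about information: the players move in turn, and each knows everything that has happened.
Dalkey \cite{dalkey} showed that for game trees this assumption is essentially unavoidable (see also \cite{birch}).

Hedges \cite{hedges} extended compositional game theory \cite{ghwz} to a setting in which there need not be a tree.
His category $\OG (\Int (\DCPO))$ is compact closed, so the wire carrying a move can be bent back to any other player.
He illustrates this with a version of matching pennies in which both players see the other's coin.
That game has pure equilibria, but the four that he finds arise by ignoring one of the two observations, which leaves an ordinary game of perfect information.
It is natural to ask whether feedback can guarantee an equilibrium in any other way, and if so, how much observation it saves.

We consider $n \geq 2$ players, who each move once and each have $s \geq 2$ moves.
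Strategies are pure, and there are no chance moves.
Our benchmark is the following special case of the theorems of Kuhn and Dalkey.

\begin{proposition}\label{prop:trees}
	Consider a game tree in which every player moves exactly once on each branch, always choosing among the same $s$ moves.
	It has a pure Nash equilibrium for all payoffs iff all its information sets are singletons, in which case their number is
	\[ K (n, s) = 1 + s + \dots + s^{n-1} . \]
\end{proposition}

\begin{proof}
	One direction is backward induction.
	For the other, let $v \neq w$ be nodes in one information set of player $j$.
	Their last common ancestor belongs to a player $i \neq j$.
	Choose leaves $x$ below $v$ and $y$ below $w$ at which $j$ has made different moves.
	At $x$ and $y$ pay everyone $0$.
	At any other leaf, pay $-1$ to the player who first left the union of these two branches, and $1$ to the rest.
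	A player who receives $-1$ would do better by staying on the branches, so an equilibrium must end at $x$ or $y$.
	If $i$ now turns towards the other of the two leaves, the play cannot reach it, because $j$ makes the same move at $v$ and $w$.
	So someone else leaves, and $i$ gains.
\end{proof}

We call a pattern of observation, possibly cyclic, an \emph{arena}.
As in Hedges' example, moves come from flat domains.
An arena is \emph{solvable} if every payoff function has a \emph{deadlock-free} equilibrium, one in which play terminates and still does so when any one player changes her move.
Write $L (n, s)$ for the least number of information sets in a solvable arena.
Our main results are the bounds
\begin{align*}
	L (n, s) &\leq 4 s^{n-1} (1 - s^{-3})^{n/3 - 1} && \text{if $3$ divides $n$ (theorem \ref{thm:example}),} \\
	L (n, s) &\geq K (n, s - 2n + 2) && \text{if $s \geq 2n$ (theorem \ref{thm:tree}),} \\
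	L (n, s) &\geq \left( \frac{s}{384 \log_2 2n} \right)^{n-1} && \text{(theorem \ref{thm:spread}).}
\end{align*}

The first shows that the converse of Kuhn's theorem fails in the presence of feedback, by a factor exponential in $n$ for each fixed $s$.
More generally $L / K \to 0$ when $n / s^3 \to \infty$ with $n$ divisible by 3.
By the second, $L / K \to 1$ when $s / n^2 \to \infty$.
By the third, $\log L / \log K \to 1$ as soon as $n \to \infty$ and $\log s / \log \log n \to \infty$, so in that range feedback saves a vanishing fraction of the bits.
The lower bounds give nothing when $s$ is fixed and $n \to \infty$, and we do not know whether $L (n, 2)$ grows exponentially.

For arenas in which each player simply sees the moves of certain others, we obtain exact answers for all $n$ and $s$.
Such an arena is solvable iff the players can be ordered so that each sees all the earlier ones (theorem \ref{thm:graphs}).
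If we only consider win-lose games with exactly one loser, the condition is just that of any two players, at least one sees the other (theorem \ref{thm:zermelo}).
So Zermelo's theorem survives the loss of transitivity, although Kuhn's does not.

Systems in which the order of decisions is not fixed in advance have long been studied in control theory, using Witsenhausen's intrinsic model \cite{witsenhausen}.
The closest work to ours there is that of Andersland and Teneketzis \cite{at1,at2}, who characterise deadlock-freeness, first of information structures and then of individual strategy profiles, and show that a fixed order can be suboptimal for a team.
Kuhn's other theorem, on behavioural strategies, is extended to that model in \cite{hdc}.
Cyclic observation graphs are studied with a different solution concept, rationalizability, in \cite{ff}.
We borrow the word `solvable' from the theory of game forms \cite{gurvich}.
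We know of no earlier bounds on the information needed for pure equilibria to exist under feedback.
The only substantial result that we import is the spread lemma from the theory of sunflowers, which is used for theorem \ref{thm:spread}.

The paper closes with a worked example, a three-player relative of matching pennies in which every player watches a neighbour and yet there is no deadlock-free equilibrium.

\section{Arenas and deadlock}

Fix a set $N = \{ 1, \dots, n \}$ of players and a set $X = \{ 0, \dots, s - 1 \}$ of moves, and let $X_\bot$ be the flat domain on $X$.
We call the elements of $X^N$ \emph{outcomes}.
They are the total elements of $X_\bot^N$.

\begin{definition}
	An \emph{arena} consists of a pointed DCPO $Y_j$ and a continuous \emph{observation function} $f_j : X_\bot^{N \setminus \{ j \}} \to Y_j$ for each player $j$.
	The \emph{information sets} of $j$ are the nonempty fibres of $f_j$ on $X^{N \setminus \{ j \}}$.
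	The \emph{size} of the arena is the total number of information sets of all players.
\end{definition}

For $x \in X_\bot^N$ we write $f_j (x)$ for the result of dropping the $j$th coordinate and applying $f_j$.
A \emph{strategy} for $j$ is a continuous function $\sigma_j : Y_j \to X_\bot$.
The \emph{play} $\pi (\sigma)$ of a strategy profile $\sigma$ is the least fixpoint of
\[ \Phi_\sigma : X_\bot^N \to X_\bot^N, \qquad \Phi_\sigma (x)_j = \sigma_j (f_j (x)) . \]
We write $\sigma [i \mapsto c]$ for the profile in which $\sigma_i$ is replaced by the constant function $c$.

A \emph{payoff function} is any $U : X^N \to \R^N$.
Following the example in \cite{hedges}, we extend it by giving every player $\bot_\R$ when some move is undefined, and rank $\bot_\R$ below every real number.

An arena and a payoff function determine a scalar of $\OG (\Int (\DCPO))$.
It has one decision for each player, whose move is copied to $U$ and to the observation functions of the others.
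Once the other strategies are fixed, the decision of player $i$ has history $h (c) = f_i (\pi (\sigma [i \mapsto c]))$ and continuation $k (c) = U_i (\pi (\sigma [i \mapsto c]))$.
The equilibrium condition of \cite{hedges} is $\mu c . \sigma_i (h (c)) \in \arg\max (k)$.
By Beki\'c's lemma \cite{bekic} this least fixpoint is $\pi (\sigma)_i$, and substituting it for $c$ recovers the play $\pi (\sigma)$.
So the condition says that no constant strategy does better than $\sigma_i$.
This is all that we need from the categorical construction.

\begin{definition}
	A profile $\sigma$ is \emph{deadlock-free} if $\pi (\sigma)$ and all the plays $\pi (\sigma [i \mapsto c])$, for $i \in N$ and $c \in X$, are total.
	It is a \emph{deadlock-free equilibrium} for $U$ if in addition
	\[ U_i (\pi (\sigma [i \mapsto c])) \leq U_i (\pi (\sigma)) \qquad \text{for all } i \in N, c \in X . \]
	An arena is \emph{solvable} if it has a deadlock-free equilibrium for every $U$.
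\end{definition}

The four equilibria found in \cite{hedges} are deadlock-free.
The requirement is essential to our lower bounds, and without it the existence problem degenerates.
The profile in which nobody ever moves is always an equilibrium.
Asking only for $\pi (\sigma)$ to be total is not much better.
Suppose that each player $j > 1$ sees just player $j - 1$, and refuses to move unless she sees $0$.
If the first $n - 1$ players then play $0$ and the last plays a best reply, the threat of nontermination sustains an equilibrium for any payoffs.

A game tree as in proposition \ref{prop:trees} gives an arena of the same size.
We take $Y_j$ to be the flat domain on the information sets of $j$.
The function $f_j$ follows the given moves from the root until it reaches one of these, and returns $\bot$ if it meets an undefined move first.
A pure Nash equilibrium of the tree gives a deadlock-free equilibrium of this arena, so $L (n, s) \leq K (n, s)$.

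\section{Forgetting unanimity}

Our example is built from groups of three players who see each other.
Outsiders learn the moves of a group, except that they cannot tell $000$ from $111$.
By proposition \ref{prop:trees} this loss is fatal if the order of moves is fixed before the payoffs are known.
It turns out that for each payoff function there is an order in which it does no harm.

Call a profile $\tau$ for three players \emph{sequential} if they can be ordered so that each waits for the earlier ones, and then plays a total function of their moves.
Let $P (\tau) \subseteq X^3$ consist of the play of $\tau$ and the plays of all the profiles $\tau [i \mapsto c]$ with $c \in X$.

\begin{proposition}\label{prop:triple}
	Every payoff function $X^3 \to \R^3$ has a sequential equilibrium $\tau$ such that $P (\tau)$ does not contain both $000$ and $111$.
\end{proposition}

\begin{proof}
	If $000$ or $111$ is a Nash equilibrium of the simultaneous game, let $\tau$ consist of the corresponding constant strategies.
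	Every element of $P (\tau)$ then differs from that outcome in at most one place.

	Otherwise, for each $c \in \{ 0, 1 \}$ there is a player $d_c$ whose move in $ccc$ is not a best reply to the other two.
	Since there are three players, we can choose $i \notin \{ d_0, d_1 \}$.
	For every move $c$ of $i$, solve the remaining two-player game by backward induction, letting $d_c$ move last if $c \in \{ 0, 1 \}$.
	Call the resulting outcome $z_c$.
	The last mover plays a best reply, so no $z_c$ is $000$ or $111$.

	Let $i$ move first and choose a move $c^*$ that maximises her payoff at $z_{c^*}$.
	After $c^*$ the others use their backward induction strategies, and after any other move $c$ they just play their coordinates of $z_c$.
	This is a sequential equilibrium.
	Every element of $P (\tau)$ is some $z_c$ or has $i$th coordinate $c^*$.
	So $P (\tau)$ can contain $000$ only if $c^* = 0$, and $111$ only if $c^* = 1$.
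\end{proof}

Let $q : X^3 \to Q$ be the quotient that identifies $000$ with $111$ and nothing else.
We call $q (x)$ the \emph{summary} of $x$, and extend $q$ to $X_\bot^3 \to Q_\bot$ by sending every non-total element to $\bot$.
The proposition says that $q$ is injective on $P (\tau)$.

\begin{theorem}\label{thm:example}
	Divide $n = 3r$ players into triples numbered $1, \dots, r$.
	Let each player in triple $t$ observe the element of $X_\bot^2 \times Q_\bot^{t-1}$ consisting of the other two moves in her triple and the summaries of all earlier triples.
	This arena is solvable, and its size is
	\[ 3 s^2 \sum_{t=1}^r (s^3 - 1)^{t-1} \leq 4 s^{n-1} (1 - s^{-3})^{r-1} . \]
	For $s = 2$ the size is $2 (7^r - 1)$, whereas $K (n, 2) = 8^r - 1$.
\end{theorem}

\begin{proof}
	A player in triple $t$ has $s^2 (s^3 - 1)^{t-1}$ information sets.
	Since $s^3 - 1 \geq 7$, the sum is at most $7/6$ times its last term, which gives the inequality.

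	Fix $U$.
	By downward recursion on $t$, we extend each sequence $p \in (X^3)^t$ to an outcome $\gamma (p)$.
	For $t = r$ put $\gamma (p) = p$.
	For $t < r$, consider the game for triple $t + 1$ in which $x \in X^3$ gives its members their payoffs at $\gamma (p, x)$.
	Let $\tau_p$ be an equilibrium given by proposition \ref{prop:triple}, let $x_p$ be its play, and put $\gamma (p) = \gamma (p, x_p)$.
	Write $a = (a^1, \dots, a^r)$ for the extension of the empty sequence, and $a^{<t}$ for its first $t - 1$ entries.

	The players in triple $t$ wait until all earlier summaries are defined.
	If these are $q (a^1), \dots, q (a^{t-1})$, they use $\tau_{a^{<t}}$.
	Otherwise let $m$ be the first triple whose summary is not $q (a^m)$.
	If that summary is $q (x)$ for some $x \in P (\tau_{a^{<m}})$ then $x$ is unique, and they play their coordinates of $\gamma (a^{<m}, x)$.
	If there is no such $x$ they play $0$.
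	These strategies are monotone on finite domains, hence continuous, and their play is $a$.

	Suppose a player in triple $m$ deviates to a constant in $X$.
	The earlier triples are unaffected, so triple $m$ plays some $x \in P (\tau_{a^{<m}})$.
	If $x = a^m$ then the whole play is $a$.
	Otherwise $q (x) \neq q (a^m)$, so the later triples recognise $x$ and the play is $\gamma (a^{<m}, x)$.
	In both cases the play is total.
	The deviator does not gain, because $\tau_{a^{<m}}$ is an equilibrium for the payoffs $x \mapsto U (\gamma (a^{<m}, x))$.
\end{proof}

\section{Confusions and claims}

To prove a lower bound we must find one payoff function that defeats every order of moves.
We begin by extracting the combinatorial content of solvability.
The order in the next proposition is an instance of the principle that a deadlock-free profile is causal \cite{at2}.

A \emph{box} is a set of outcomes of the form $B = \prod_i B_i$, where each $B_i \subseteq X$ is nonempty.

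\begin{proposition}\label{prop:order}
	Suppose that the arena is solvable, and let $U : B \to \R^N$ be a payoff function on a box.
	Then there are a linear order $\prec$ on $N$, an outcome $a \in B$, and outcomes $a^{i, c} \in B$ for $i \in N$ and $c \in B_i$, such that:
	\begin{enumerate}
		\item[(a)] $a^{i, c}_i = c$, and $a^{i, c}_j = a_j$ whenever $j \prec i$;
		\item[(b)] $U_i (a^{i, c}) \leq U_i (a)$;
		\item[(c)] for each $j$, if $x$ and $y$ belong to $\{ a \} \cup \{ a^{i, c} : i \neq j, c \in B_i \}$ and $f_j (x) = f_j (y)$, then $x_j = y_j$.
	\end{enumerate}
\end{proposition}

\begin{proof}
	Let $M$ exceed the absolute values of all payoffs on $B$.
	For an outcome $x \notin B$, put $U_i (x) = -M$ if $x_i \notin B_i$ and $U_i (x) = M$ otherwise.
	Take a deadlock-free equilibrium $\sigma$ and set $a = \pi (\sigma)$ and $a^{i, c} = \pi (\sigma [i \mapsto c])$.
	This gives (b).
	If $a_i \notin B_i$ then $i$ would gain from any move in $B_i$, so $a \in B$.
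	If $a^{i, c} \notin B$ for some $c \in B_i$ then this deviation would pay $M$, so $a^{i, c} \in B$.
	Part (c) holds because all the outcomes concerned satisfy $x_j = \sigma_j (f_j (x))$.

	For (a), let $p^0 = \bot$ and $p^{t+1} = \Phi_\sigma (p^t)$.
	This chain reaches $a$, so there is a least $t_j \geq 1$ with $p^{t_j}_j \neq \bot$, and by flatness $p^{t_j}_j = a_j$.
	Order the players by $t_j$, breaking ties arbitrarily.
	Put $b = a^{i, c}$.
	If $p^t \sqsubseteq b$ then
	\[ p^{t+1}_j = \Phi_\sigma (p^t)_j \sqsubseteq \Phi_\sigma (b)_j = b_j \qquad \text{for all } j \neq i . \]
	Since $p^t_i = \bot$ for $t < t_i$, induction gives $p^t \sqsubseteq b$ for all $t < t_i$.
	For $j \prec i$ we may take $t = t_j - 1$ in the displayed inequality.
	This gives $a_j \sqsubseteq b_j$, and hence $a_j = b_j$.
\end{proof}

\begin{definition}
	A \emph{confusion about $i$} is a pair of outcomes $(x, y)$ with $x_i \neq y_i$, such that for some $j \neq i$ we have $x_j \neq y_j$ and $f_j (x) = f_j (y)$.
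\end{definition}

The proof of proposition \ref{prop:trees} needed one confusion, about a player who could not avoid moving early.
Theorem \ref{thm:example} shows that with feedback, even a confusion about every member of a group can be harmless.
The obstruction is a family of confusions that are independent in the following sense.

\begin{proposition}\label{prop:claims}
	Let $T \subseteq N$ be nonempty, and for each $i \in T$ let $(x^i, y^i)$ be a confusion about $i$.
	Suppose that all these outcomes agree outside $T$, and that
	\[ \{ x^i_i, y^i_i \} \cap \{ x^k_i, y^k_i \} = \varnothing \qquad \text{for all distinct } i, k \in T . \]
	Then the arena is not solvable.
\end{proposition}

\begin{proof}
	Let $B$ be the smallest box containing the given outcomes.
	Call $x^i_i$ and $y^i_i$ the \emph{claims} of player $i \in T$, and write $z (i, x^i_i) = x^i$ and $z (i, y^i_i) = y^i$.
	We think of a claim $c$ as a demand that everyone play $z (i, c)$.
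	By hypothesis, complying with another player's demand never requires making a claim.

	Pay the players outside $T$ nothing, and for $k \in T$ and $x \in B$ put
	\[ U_k (x) = \begin{cases}
		1 & \text{if $x_k$ is a claim of $k$ and $x = z (k, x_k)$} \\
		2 & \text{if $x_k$ is a claim of $k$ and $x \neq z (k, x_k)$} \\
		3 & \text{if $x_i$ is a claim of some $i \in T \setminus \{ k \}$ and $x_k = z (i, x_i)_k$} \\
		0 & \text{otherwise.}
	\end{cases} \]
	Suppose that the arena is solvable, and apply proposition \ref{prop:order}.
	A claim always pays at least $1$, so $U_k (a) \geq 1$ for every $k \in T$.
	In particular somebody makes a claim in $a$.
	Let $i$ be the first such player in the order $\prec$.

	Let $k \in T$ come after $i$, and put $c = z (i, a_i)_k$.
	By (a), player $i$ still plays $a_i$ in $a^{k, c}$, so this outcome pays $k$ the maximum of $3$.
	By (b) we have $U_k (a) = 3$, so $k$ makes no claim in $a$.
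	Thus $i$ is the only claimant.
	All other members of $T$ have positive payoff, so they all comply with her demand.
	Hence $a = z (i, a_i)$, and without loss of generality $a = x^i$.

	Now $U_i (a) = 1$, so by (b) the deviation to her other claim $y^i_i$ must pay $1$ as well.
	The outcome of that deviation is therefore $y^i$.
	Since $(x^i, y^i)$ is a confusion about $i$, this contradicts (c).
\end{proof}

\section{From arenas to trees}

Our first use of proposition \ref{prop:claims} recovers an approximate form of Dalkey's theorem.

\begin{definition}
	A \emph{perfect-information tree} in an arena is a rooted tree with the following structure.
	Each internal node is owned by a player, and the edges leaving it are labelled by distinct moves.
	Each player owns exactly one node on every branch, so that the leaves are outcomes.
	Whenever leaves $x$ and $y$ lie below different nodes owned by $j$, we have $f_j (x) \neq f_j (y)$.
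\end{definition}

Different nodes of $j$ give rise to different information sets of $j$.
So the size of an arena is at least the number of internal nodes of any perfect-information tree in it.

\begin{theorem}\label{thm:tree}
	If $s \geq 2n$, every solvable arena contains a perfect-information tree in which every internal node has at least $s - 2n + 2$ children.
	Consequently
	\[ L (n, s) \geq K (n, s - 2n + 2) \geq \left( 1 - \frac{2 (n-1)^2}{s} \right) K (n, s) . \]
\end{theorem}

\begin{proof}
	Let $T$ be a set of $m$ players.
	Let $B$ be a box with $|B_k| \geq 2m$ for $k \in T$ and $|B_k| = 1$ for $k \notin T$.
	We show by induction on $m$ that there is a perfect-information tree for the players in $T$, with leaves in $B$, in which each node owned by $k$ has at least $|B_k| - 2 (m - 1)$ children.
	For $m = 0$ it is a single leaf.

	For $m \geq 1$, go through the players of $T$ in any order, trying to choose a confusion about each.
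	When we come to $i$, form a smaller box $B'$ as follows.
	Delete from $B_i$ the $i$th coordinates of the outcomes chosen so far, of which there are at most $2 (m - 1)$.
	For each player $k$ already treated, delete $x^k_k$ and $y^k_k$ from $B_k$.
	Then choose a confusion $(x^i, y^i)$ about $i$ inside $B'$, if there is one.
	If this always succeeded, the chosen confusions would satisfy the hypotheses of proposition \ref{prop:claims}.
	So for some $i$, the box $B'$ contains no confusion about $i$.

	Let $j \in T \setminus \{ i \}$, and let $x, y \in B'$ have $x_i \neq y_i$.
	Then $f_j (x) \neq f_j (y)$.
	Indeed $|B'_j| \geq 2m - 2 \geq 2$, so otherwise we could change $y_j$ to be different from $x_j$, without affecting $f_j (y)$, and obtain a confusion.

	Give the root to $i$, with one edge for each $c \in B'_i$.
	Below that edge, use the inductive hypothesis for $T \setminus \{ i \}$ and the box obtained from $B'$ by fixing the move of $i$ to be $c$.
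	It applies because $|B'_k| \geq 2 (m - 1)$ for $k \in T \setminus \{ i \}$, and the nodes of such a player $k$ have at least $|B'_k| - 2 (m - 2) \geq |B_k| - 2 (m - 1)$ children.
	Two nodes of $j$ below the same edge are distinguished by induction, and two below different edges by the previous paragraph.

	Taking $T = N$ and $B = X^N$ gives the tree.
	It has at least $(s - 2n + 2)^t$ nodes at each depth $t \leq n - 1$, and by Bernoulli's inequality this is at least $s^t (1 - 2 (n-1)^2 / s)$.
\end{proof}

Some moves must be omitted in general.
If a perfect-information tree has all outcomes as leaves, then the move of the player at its root is determined by the observation of every other player.
The arena of theorem \ref{thm:example} has no such player when $r \geq 2$, however large $s$ is.

\section{Counting information sets}

The greedy argument reserves fresh moves for each confusion, so it stops working when there are more players than moves.
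To go further we make the confusions share most of their moves, by finding them all close to one random box.

A nonempty family $\mathcal H$ of subsets of a finite set is \emph{$\kappa$-spread} if every set $S$ is contained in at most $\kappa^{-|S|} |\mathcal H|$ of its members.
The spread lemma originates with Alweiss, Lovett, Wu and Zhang \cite{alwz}, and was sharpened in \cite{fknp,rao}.
We quote it with the explicit constant obtained by Bell \cite[theorem 3 and lemma 10]{bell}.

\begin{proposition}\label{prop:spread}
	Let $\mathcal H$ be a $\kappa$-spread family of sets of size at most $\ell$, where $\ell \geq 2$.
	Let $0 < \varepsilon < 1$ and $48 \kappa^{-1} \log_2 (\ell / \varepsilon) \leq p \leq 1$.
	Then a random set that includes each element independently with probability $p$ contains a member of $\mathcal H$ with probability greater than $1 - \varepsilon$.
\end{proposition}

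The choice of a maximal kernel and the random colouring in the next proof are also borrowed from the sunflower arguments in these papers.

\begin{theorem}\label{thm:spread}
	Every solvable arena has size at least $(s / \kappa)^{n-1}$, where $\kappa = 384 \log_2 2n$.
\end{theorem}

\begin{proof}
	Consider an arena of smaller size, so that in particular $s > \kappa$.
	We will find confusions as in proposition \ref{prop:claims}.
	We identify an assignment of moves to a set $T$ of players with its graph, a subset of $T \times X$.

	Say that $j$ is \emph{unsure} at $a \in X^{N \setminus \{ j \}}$ if there are a nonempty $T_j \subseteq N \setminus \{ j \}$ and a subset $\Lambda_j$ of one information set of $j$, such that all members of $\Lambda_j$ agree with $a$ outside $T_j$, and their restrictions to $T_j$ form a $\kappa$-spread family.

	We first show that each information set of $j$ has at most $\kappa^{n-1}$ elements at which $j$ is not unsure.
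	Suppose that the set $\Lambda$ of these elements is larger.
	Choose a maximal $C \subseteq N \setminus \{ j \}$ such that some assignment to $C$ is extended by more than $\kappa^{n - 1 - |C|}$ members of $\Lambda$.
	The empty set has this property, and $N \setminus \{ j \}$ does not.
	Let $\Lambda_j$ consist of those members, and let $T_j = N \setminus (C \cup \{ j \})$, which is nonempty.
	By maximality, the number of members of $\Lambda_j$ that extend a given assignment to a nonempty $S \subseteq T_j$ is at most
	\[ \kappa^{n - 1 - |C| - |S|} < \kappa^{-|S|} |\Lambda_j| . \]
	So $j$ is unsure at every member of $\Lambda_j$, which is a contradiction.

	Including the move of $j$ herself, each of her information sets accounts for at most $s \kappa^{n-1}$ outcomes at which she is not unsure.
	Summing over all information sets of all players gives fewer than $s^n$ outcomes.
	Hence there is an outcome $a$ at which every player is unsure.
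	Fix witnesses $T_j$ and $\Lambda_j$ for each $j$.

	Draw an edge from $j$ to each member of $T_j$.
	This directed graph has no loops, and an edge leaves every vertex.
	Let $T$ be a strongly connected component that no edge leaves.
	Then $T_j \subseteq T$ for all $j \in T$.
	In particular $|T| \geq 2$, so for each $i \in T$ we can choose $j (i) \in T$ with $i \in T_{j (i)}$.

	Now colour each move of each player in $T$ independently and uniformly with one of the colours $0, 1, 2, 3$.
	For each $i \in T$ we ask for four events.
	\begin{itemize}
		\item For each $\gamma \in \{ 1, 2, 3 \}$, there is a member of $\Lambda_{j (i)}$ in which the move of $i$ has colour $\gamma$ and the moves of all other players in $T_{j (i)}$ have colour $0$.
		\item Player $i$ has a move $b_i \neq a_i$ of colour $0$.
	\end{itemize}
	In each event of the first kind, the elements of $T_{j (i)} \times X$ have the required colour independently with probability $1/4$.
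	Since $48 \kappa^{-1} \log_2 (4 n^2) = 1/4$, proposition \ref{prop:spread} with $\ell = n$ shows that such an event fails with probability less than $1 / (4n)$.
	An event of the second kind fails with probability $(3/4)^{s-1}$, which is also less than $1 / (4n)$ because $s > \kappa$.
	There are at most $4n$ events, so we can fix a colouring in which all of them occur.

	Let $i \in T$ and $j = j (i)$.
	The three members of $\Lambda_j$ that we have found differ pairwise in the move of $i$, so we can select two in which that move is not $a_i$.
	Complete them to outcomes $x^i$ and $y^i$ by letting $j$ play $a_j$ and $b_j$ respectively.
	Then $(x^i, y^i)$ is a confusion about $i$, and both outcomes agree with $a$ outside $T$.
	The moves $x^i_i$ and $y^i_i$ differ from $a_i$ and have nonzero colour.
	For $k \in T \setminus \{ i \}$, on the other hand, each of the moves $x^k_i$ and $y^k_i$ equals $a_i$ or has colour $0$.
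	So proposition \ref{prop:claims} applies, and the arena is not solvable.
\end{proof}

\section{Observation graphs}

In Hedges' example an observation is just a copy of another player's move.
Call an arena \emph{graphical} if every $f_j$ is the projection onto the moves of some set of players, and say that $j$ \emph{sees} those players.
For graphical arenas we can decide solvability exactly, for every $n$ and $s$.

\begin{theorem}\label{thm:graphs}
	A graphical arena is solvable iff its players can be linearly ordered so that each sees all the earlier ones.
\end{theorem}

\begin{proof}
	Given such an order, the players can ignore their other observations and use backward induction.
	If there is no such order, the relation `does not see' has a cycle, since otherwise a topological sort of it would be one.
	Index the players of a simple cycle by $\mathbb Z / m$, where $m \geq 2$, so that $j$ does not see $j + 1$.
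	Let $B$ be the box in which they play $0$ or $1$ and everyone else plays $0$.
	Players off the cycle are paid nothing.
	We suppose that the arena is solvable and apply proposition \ref{prop:order}.

	If $m = 2$, take the payoffs of matching pennies.
	When the loser at $a$ changes her move, her opponent's observation stays the same.
	By (c) so does his move, so she wins, contradicting (b).

	If $m \geq 3$, we use a variant of the volunteer's dilemma \cite{diekmann}.
	Let $e_j$ be the outcome in which only $j$ plays $1$, and for $j$ on the cycle put
	\[ U_j (x) = \begin{cases}
		3 & \text{if } x = e_j \\
		0 & \text{if } x = e_{j-1} \\
		2 - x_j & \text{otherwise.}
	\end{cases} \]
	Let $V$ be the set of players who play $1$ in $a$.
	If $V$ is empty, let $j$ be the last player of the cycle in the order $\prec$.
	Then $a^{j, 1} = e_j$ by (a), which raises her payoff from $2$ to $3$.
	If $V = \{ j - 1 \}$ then $j$ receives $0$, and gains by playing $1$.
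	So $|V| \geq 2$, and every $j \in V$ receives $1$.
	By (b) it follows that $a^{j, 0} = e_{j-1}$ for every $j \in V$.

	Let $k$ be the last member of $V$ in the order $\prec$.
	By (a) the other members of $V$ still play $1$ in $a^{k, 0} = e_{k-1}$, so $V = \{ k - 1, k \}$.
	Hence also $a^{k-1, 0} = e_{k-2}$.
	Player $k - 2$ is neither of these two deviators, and she does not see $k - 1$.
	So she has the same observation at $e_{k-1}$ and $e_{k-2}$ but makes different moves, contradicting (c).
\end{proof}

A \emph{one-loser game} is given by a function $\lambda : X^N \to N$.
At the outcome $x$, player $\lambda (x)$ receives $0$ and all others receive $1$.
For two players these are the zero-sum win-lose games, as in the usual statement of Zermelo's theorem.
For one-loser games, a cycle of the kind that we have just exploited is an obstruction only if it has length two.

\begin{theorem}\label{thm:zermelo}
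	A graphical arena has a deadlock-free equilibrium for every one-loser game iff, of any two players, at least one sees the other.
\end{theorem}

\begin{proof}
	Assume the condition, and fix $\lambda$.
	We try to construct total functions $g_n, g_{n-1}, \dots, g_1$ in turn.
	The function $g_k$ is to choose a move for $k$ from the moves of the players $j < k$ whom she sees.
	We require that if players $k, \dots, n$ follow these functions then none of them loses, whatever players $1, \dots, k - 1$ do.
	This cannot succeed down to $k = 1$, because somebody loses.
	So for some $k$ we have $g_{k+1}, \dots, g_n$, but no suitable $g_k$ exists.

	Divide the players $j < k$ into the set $S$ of those whom $k$ sees and the set $H$ of those hidden from her.
	The players after $k$ never lose when they follow their functions.
	So the failure means that there is some $v \in X^S$ with the following property.
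	For every move $c$ of $k$ there is $w (c) \in X^H$ such that $k$ loses when $v$, $w (c)$ and $c$ are completed by $g_{k+1}, \dots, g_n$.

	Let the players in $S$ play $v$ and let $k$ play $0$, all as constant strategies.
	Every player in $H$ sees $k$, by hypothesis, so they can wait for her move $c$ and answer with $w (c)$.
	Let each $j > k$ wait for the arguments of $g_j$ and then apply it.
	In the order $S, k, H, k + 1, \dots, n$ everybody waits only for earlier players, so this profile is deadlock-free.
	Player $k$ loses whatever she does, and all the others win, so it is an equilibrium.

	Conversely, suppose that neither of $i$ and $j$ sees the other.
	If some third player makes a nonzero move, let the least such player lose.
	Otherwise let $j$ lose if exactly one of $x_i$ and $x_j$ is zero, and let $i$ lose if not.
	Consider any deadlock-free profile.
	If its loser is a third player, she wins by changing her move to $0$.
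	If its loser is $i$ or $j$, let her switch from a zero move to a nonzero one, or the reverse.
	Either some third player now makes a nonzero move, or her opponent's observation and hence his move are unchanged.
	In both cases she wins, so the profile is not an equilibrium.
\end{proof}

The smallest arena that separates theorems \ref{thm:graphs} and \ref{thm:zermelo} makes a good worked example.
Three players sit in a circle and each shows a penny.
Player 2 sees only player 1, player 3 sees only player 2, and player 1 sees only player 3.
If the three pennies match, no money changes hands.
Otherwise the odd one out wins a penny from the player who watches her.

Suppose that $\sigma$ is a deadlock-free equilibrium with play $a$.
The proof of proposition \ref{prop:order} gives an order $\prec$ for which (a), (b) and (c) hold.
If the pennies match in $a$, the last player in this order gains by turning hers over.
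So by symmetry we may assume $a = 100$, where player 2 pays player 1.
The only other outcome at which player 2 pays is $011$, so her deviation must lead there.
Both of the other moves change, so she is first in the order.
A deviation by player 3 therefore leads to $001$ or $101$, and since he would win at $001$ it must lead to $101$.
But player 1 sees the same thing at $011$ and $101$, and cannot play differently in the two.
So this game has no deadlock-free equilibrium.

Now change the stakes, so that the player who would have paid is the only loser, and player 1 loses if the pennies match.
Theorem \ref{thm:zermelo} guarantees an equilibrium.
In one of them player 1 commits to a move, player 2 copies player 1, and player 3 copies player 2.
Player 3 thereby responds to a move that he cannot see, and player 1 loses whichever face she shows.

\end{document}
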